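# Sharp stepsize orders for momentum methods with deterministic, independent and sorted shifted updates in non-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In momentum methods with shifted updates, the point where the gradient is evaluated can be chosen separately from the momentum. In the present paper we ask how large a stepsize this choice alone can stabilize on non-convex objectives with $L$-Lipschitz gradient. For momentum $1-\mu$ and bounded shifts we find three regimes. Deterministic shifts, even if adapted coordinatewise to past gradients, allow only the order $\mu/L$. The best independent and identically distributed shifts allow exactly the order $\sqrt\mu/L$, and beyond it every law leads to exponential divergence. Sorting such shifts in consecutive pairs removes the barrier and allows the order $1/L$. Consequently, a method with constant stepsize and momentum, and no restart or clipping, has complexity $\mathcal O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$ when the Hessian is Lipschitz continuous.

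## 1 Preliminaries

We are concerned with the problem
$$\min_{x\in\mathbb R^d}F(x),\tag{OptPb}$$
where $F$ is smooth, possibly non-convex, and accessed through gradient estimates. Extending Ghadimi and Lan [2], Alecsa [1] introduced a method with two inertial steps. With constant stepsizes $\alpha,\lambda>0$ and constant $\mu\in(0,1)$, it reads
$$\begin{cases}z_n=(1-\tilde\gamma_n)\odot\theta_n+\tilde\gamma_n\odot w_n,\\ w_{n+1}=w_n-\lambda g_n,\\ \theta_{n+1}=(1-\mu)\theta_n+\mu w_n-\alpha g_n,\end{cases}\tag{2SAGM}$$
where $g_n$ estimates $\nabla F(z_n)$.

The shift $\tilde\gamma_n$ may be a random vector. In [1, Remark 13] it is suggested that all the adaptivity could be placed in this vector, and the idea is set aside because it worsens the bounds obtained there. We study the question behind that suggestion: *if only the shift may vary, which stepsizes can it stabilize?*

### 1.1 Related works

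**Deterministic inertial algorithms.** The heavy ball method with stepsize $h$ and momentum $1-\mu$ has square-summable gradients when $hL<2\mu$ [3, 4]. Goujaud et al. [5] showed that larger stepsizes can produce cycles even for strongly convex functions, and Liu et al. [6] give the necessary condition $hL<12\mu$. Proposition 1 extends this obstruction to adaptive shifts by a standard resisting oracle, of the kind used in [7].

**Random evaluation points.** Zhang et al. [8] and Cutkosky et al. [9] evaluate the gradient at a uniform point of a segment, which gives an unbiased estimate of the increment of $F$. Zhang and Cutkosky [10] use an exponential step length for the same purpose. Proposition 2 is a direct use of this idea, and Corollary 7 follows the averaging arguments of [9, 10]. Randomized heavy ball coefficients for convex problems are studied in [11].

**Non-convex acceleration.** For Lipschitz Hessians, the complexity $\mathcal O(\varepsilon^{-7/4})$ is attained with restarts [12] or with velocity-dependent momentum [13]. Patitucci et al. [14] obtain $\mathcal O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$ with projected optimistic updates.

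The closest work to our positive result is that of Hermant et al. [15] on the continuized method of [16]. They allow the stepsize $1/L$ for any friction, using random momentum coefficients driven by a Poisson process. They prove the $\varepsilon^{-7/4}$ bound for exact gradients, with the expectation restricted to an event of large probability. Our sorted rule imitates the local structure of a Poisson process while keeping the shift bounded and every other coefficient constant. We know of no earlier obstruction that covers all independent and identically distributed (i.i.d.) shifts.

| Bounded shift rule | Best order of $hL$ as $\mu\to0$ | Attained in | Limited by |
|---|---|---|---|
| deterministic, adaptive | $\mu$ | [3, 4] | Proposition 1 |
| vector with i.i.d. entries | $\mu$ | [3, 4] | Proposition 1 |
| scalar, i.i.d. | $\sqrt\mu$ | Proposition 2 | **Theorem 4** |
| nonnegative scalar, sorted in pairs | $1$ | **Theorem 5** | Remark 6 |

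*Table 1: The stepsize regimes.*

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, $x_{[j]}$ for a component of $x$, and $\hat x=x/\|x\|$. We put $\beta=1-\mu$ and $\Delta=F(x_0)-\inf F$. The letter $C$ denotes a positive constant which may change between lines.

### 1.3 Organization of the paper

Section 2 rewrites (2SAGM) as a heavy ball method, and Section 3 lists the assumptions. Section 4 states the main results, Section 5 derives the iteration complexity, and Section 6 discusses limitations. The proofs are collected in the Appendix.

### 1.4 The proposed algorithm

Starting from $x_0\in\mathbb R^d$ and $v_0=0$, we consider the *Heavy Ball method with Shifts*
$$z_n=x_n+\gamma_n\odot v_n,\qquad v_{n+1}=\beta v_n-hg_n,\qquad x_{n+1}=x_n+v_{n+1}.\tag{HBS}$$
At constant velocity, the iterates would reach $z_n$ at time $n+\gamma_n$. Our *Sorted Pair Shifts* put these times in order, two at a time.

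- Fix $W=80$ and $\Lambda=25W^2$. These values are chosen only to shorten the proof.
- Draw i.i.d. scalars $\xi_n=\Lambda+U_n+WU_n'$, where $U_n,U'_n$ are independent and uniform on $[0,1]$.
- For even $n$, set
$$\gamma_n=\min\{\xi_n,1+\xi_{n+1}\},\qquad 1+\gamma_{n+1}=\max\{\xi_n,1+\xi_{n+1}\}.\tag{SPS}$$

The heuristic behind Table 1 is that (HBS) applies a quadrature rule to $\nabla F$ along its path. Deterministic nodes can be biased. Independent nodes can remove the bias, but their variance adds about $h^2L^2\|v\|^2$ to $\|v\|^2$ at each step, while friction removes about $\mu\|v\|^2$. After sorting, a later node is more likely to fall just ahead of an earlier one than just behind it. This asymmetry dissipates energy at every length scale.

## 2 Shifted updates seen as heavy ball methods

Let $\lambda\ne\alpha$ and $\theta_0=w_0$. In (2SAGM) we have
$$w_{n+1}-\theta_{n+1}=\beta(w_n-\theta_n)-(\lambda-\alpha)g_n.$$
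Therefore the change of variables
$$h=\mu\lambda,\quad v_n=\frac{h(w_n-\theta_n)}{\lambda-\alpha},\quad x_n=w_n-\frac\beta\mu v_n,\quad \gamma_n=\frac{\beta-(1-\alpha/\lambda)(1-\tilde\gamma_n)}{\mu}$$
turns (2SAGM) into (HBS), with the same points $z_n$.

For $\alpha=\mu\lambda$ we get $x_n=\theta_n$, $h=\alpha$ and $\tilde\gamma_n=\mu\gamma_n/\beta$. Thus, for small $\mu$, the rule (SPS) keeps $\tilde\gamma_n$ in the range $[\mu,1)$ used in [1]. The hypotheses of [1, Lemma 4] force $\lambda L<1$, that is, $hL<\mu$.

## 3 The assumptions setting

Let $\mathcal F_n$ be generated by $\gamma_k,g_k$ for $k<n$, and put $\delta_n=g_n-\nabla F(z_n)$.

**(A₁)** $F$ is bounded from below.

**(A₂)** $\nabla F$ is $L$-Lipschitz continuous.

**(A₃)** $\mathbb E[\delta_n\mid\mathcal F_n,\gamma_n]=0$ and $\mathbb E[\|\delta_n\|^2\mid\mathcal F_n,\gamma_n]\le\sigma^2$.

**(A₄)** For the random rules, the noise reveals nothing about future shifts: the law of $\gamma_n$ given $\mathcal F_n$ is its law given $\gamma_0,\dots,\gamma_{n-1}$.

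We call $(h,\mu)$ *admissible* for a shift rule if there is $C_*<\infty$ such that, with exact gradients,
$$\sum_{n\ge0}\mathbb E\|\nabla F(z_n)\|^2\le C_*\Delta$$
for every $d$, every $x_0$, and every $F$ satisfying (A₁) and (A₂). This is the form of the conclusion of [1, Theorem 6] when $\sigma=0$. The constant may depend arbitrarily on $h,\mu,L$ and the rule.

## 4 Convergence guarantees and their limits

We begin with two kinds of shifts that cannot improve the classical order. The first includes the adaptive shift of [1, Remark 13], computed from past gradients.

**Proposition 1.** *Let $hL>4\mu$, and let the entries of $\gamma_n$ lie in a fixed bounded interval. Then $(h,\mu)$ is not admissible in either of the following cases:*

1. *$\gamma_n$ is a deterministic function of the past iterates and gradients;*
2. *the entries $\gamma_{n,[j]}$ are i.i.d. over $n$ and $j$, with a law not depending on $d$.*

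Using the same random number in all coordinates does better.

**Proposition 2.** *Assume (A₁), (A₂) and $\sigma=0$. Let $\gamma_n$ be i.i.d. scalars, uniform on $[0,\beta]$. If $hL\le\min\{1/4,\sqrt\mu\}$, then $\sum_n\mathbb E\|\nabla F(z_n)\|^2\le8\Delta/h$.*

To show that no other law improves this order, we construct an objective on which the method follows a planar vector field. Let $\gamma,\gamma'$ be independent with a compactly supported law $\pi$. For $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi^2=1$, put $K(t)=\int\psi(s)\psi(s+t)\,ds$. For $a>0$ define the finite sums
$$B(a)=\sum_{m\ge1}\mathbb E\big[(m+\gamma')K'(a(m+\gamma'-\gamma))\big],\qquad S(a)=1+2\sum_{m\ge1}\mathbb E K(a(m+\gamma'-\gamma)).$$
Given $\kappa>0$, the field is
$$D_1(a,q)=\kappa B(a)+q-2a^2-a,\qquad D_2(a,q)=\kappa\big(S(a)+2aB(a)\big)-2(a+1)q.$$
Here $a$ will be the normalized radial velocity and $q$ the normalized squared speed.

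**Lemma 3.** *For every compactly supported $\pi$ there are $\psi$, $\kappa$, $q_-\in\{0,5\}$ and $q_+\ge100$ such that, on the compact set*
$$\mathcal R=\{(a,q):\ a\ge1,\ q\ge a^2,\ q_-\le q\le q_+\},$$
*we have $D_1>0$ where $a=1$, $D_2>0$ where $q=q_-$, and $D_2<0$ where $q=q_+$.*

Our first main result allows laws that are discrete or singular, and laws that depend on $h$ and $\mu$.

**Theorem 4.** *For every $\Gamma\ge1$ there are $C_\Gamma,c_\Gamma>0$ with the following property. Let $\gamma_n$ be i.i.d. scalars with any law on $[-\Gamma,\Gamma]$, let $\sigma=0$, and suppose that*
$$\mu\le c_\Gamma,\qquad hL\ge C_\Gamma\sqrt\mu .$$
*For every $N\ge5/\mu$ there are a coercive $F$ satisfying (A₂), in dimension $\mathcal O(N)$, and a point $x_0$ with $\Delta>0$ such that, with probability at least $(1-e^{-c_\Gamma/\mu})^{\mu N}$,*
$$\|\nabla F(z_n)\|^2\ge c_*\Delta\, e^{\mu n/2}\qquad\text{for all }5/\mu\le n\le N.$$
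*Here $c_*>0$ does not depend on $N$. In particular, $(h,\mu)$ is not admissible.*

Theorem 4 applies to the unsorted choice $\gamma_n=\xi_n$ from Subsection 1.4. Our second main result shows that one comparison for every two iterations removes the barrier.

**Theorem 5.** *There are absolute constants $c_0,C>0$ such that the following holds under (A₁)–(A₄). If $\mu\le c_0$ and $hL\le c_0$, then (HBS) with the shifts (SPS) satisfies, for every even $N$,*
$$\sum_{n<N}\mathbb E\Big[h\|\nabla F(z_n)\|^2+\frac\mu h\|v_n\|^2\Big]\le C\big(\Delta+Nh\sigma^2\big).$$
*In particular, $(h,\mu)$ is admissible, and $\nabla F(z_n)\to0$ almost surely when $\sigma=0$.*

**Remark 6.** No nonnegative shifts allow $hL\ge4$. Take $F(x)=Lx^2/2$ on $\mathbb R$. If $x_n>0$ and $0\le v_n\le2x_n$, then $v_{n+1}\le-2x_n$. Hence $x_{n+1}\le-x_n$ and $2x_{n+1}\le v_{n+1}\le0$. By symmetry and induction, $|z_n|\ge|x_0|$ for all $n$.

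## 5 Iteration complexity of the sorted method

Let $N$ be even, and draw $n$ uniformly from $\{N/2,\dots,N-1\}$, independently of the run. We output the moving average
$$\bar z=\sum_{k<n}p_kz_k,\qquad p_k=\frac{\mu\beta^{n-1-k}}{1-\beta^n}.$$

**Corollary 7.** *Assume (A₁)–(A₄) and let $\varepsilon,R>0$. Run (HBS) with (SPS) and*
$$\mu=\min\Big\{c_0,\sqrt{\frac{c_0\varepsilon}{LR}},\frac{\varepsilon^2}{\sigma^2}\Big\},\qquad h=\frac{\mu^2R}{\varepsilon},\qquad N\ge\frac1\mu\Big(2+\frac{\Delta}{R\varepsilon}\Big).$$
*Then, with an absolute constant $C$,*
$$\mathbb E\Big\|\sum_kp_k\nabla F(z_k)\Big\|\le C\varepsilon,\qquad \mathbb E\sum_kp_k\|z_k-\bar z\|^2\le CR^2.$$
*If $\nabla^2F$ is $H$-Lipschitz and $R=\sqrt{\varepsilon/H}$, then $\mathbb E\|\nabla F(\bar z)\|\le C\varepsilon$. As $\varepsilon\to0$, the required number of gradient evaluations is*
$$\mathcal O\big(\Delta L^{1/2}H^{1/4}\varepsilon^{-7/4}+\Delta H^{1/2}\sigma^2\varepsilon^{-7/2}\big).$$

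These exponents are known [12, 14]. The new point is that they are reached with constant coefficients and no control of the velocity. In comparison with [15], the expectation is unrestricted and the gradients may be noisy.

## 6 Conclusions

### 6.1 Findings

The shift alone can raise the admissible stepsize from the order $\mu/L$ to the order $1/L$. Neither deterministic adaptation to the gradients nor i.i.d. sampling achieves this. Dependence within consecutive pairs is enough.

### 6.2 Research limitations

- The results are sharp in order as $\mu\to0$. The constants in Theorem 5 are far from practical and much worse than those of [15]. We make no empirical claim.
- The stepsizes are constant scalars, so the AMSGrad stepsizes of [1] are not covered.
- In Theorem 4 and in the second case of Proposition 1, the dimension grows with the horizon.

### 6.3 Recommendations for future research

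It would be useful to find a dependent rule with moderate constants. We also leave open whether Theorem 4 extends to independent shifts whose laws vary with $n$.

## 7 Appendix

### 7.1 Proof of Proposition 1

Put $\lambda=h/\mu>4/L$. In the first case, run the method on $\mathbb R$ with $g_n\equiv-1$. Then $v_n=\lambda(1-\beta^n)$ and $z_n=\lambda n+\mathcal O(1)$. The nondecreasing rearrangement $(t_n)$ of these points also satisfies $t_n=\lambda n+\mathcal O(1)$.

Choose $\rho\in(0,\lambda/2)$ with $L(\lambda-2\rho)^2>4\lambda$. Define $f'=-1$ to the left of $t_0$, and
$$f'(x)=-1+L\big(\min_n|x-t_n|-\rho\big)_+\qquad(x\ge t_0).$$
This derivative is $L$-Lipschitz. Across a gap of length $l$, the function $f$ changes by $-l+L(l-2\rho)_+^2/4$, which is convex in $l$. The gaps are bounded and their mean tends to $\lambda$, so Jensen's inequality shows that $f$ is coercive. Since $f'(z_n)=-1$ for all $n$, the run above is the actual run on $f$.

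In the second case, construct $f$ for the constant shift $\bar\gamma=\mathbb E\gamma_{0,[1]}$. Set $F(x)=f(\langle x,u\rangle)$ with $u=(1,\dots,1)/\sqrt d$. The method reduces to the scalar one whose shift is the average of the entries of $\gamma_n$. Given $N$, take $d$ so large that the first $N$ averages are within $\rho/\lambda$ of $\bar\gamma$ with probability at least $1/2$. On this event the first $N$ gradients have norm one, while $\Delta$ does not depend on $N$. ∎

### 7.2 Proof of Proposition 2

Let $V_n=F(x_n)+\|v_n\|^2/(2h)$ and $y=x_n+\beta v_n$. We condition on $\mathcal F_n$. The uniform shift gives $F(y)-F(x_n)=\beta\,\mathbb E\langle g_n,v_n\rangle$. Since $x_{n+1}=y-hg_n$, the descent inequality yields
$$\mathbb EV_{n+1}-V_n\le-\frac{\mu}{2h}\|v_n\|^2-h\,\mathbb E\langle\nabla F(y),g_n\rangle+\frac{h(1+hL)}2\mathbb E\|g_n\|^2.$$
Moreover,
$$-\langle\nabla F(y),g_n\rangle\le-\tfrac34\|g_n\|^2+\|g_n-\nabla F(y)\|^2,\qquad \mathbb E\|g_n-\nabla F(y)\|^2\le\tfrac13L^2\|v_n\|^2.$$
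Hence $\mathbb EV_{n+1}-V_n\le-\frac h8\mathbb E\|g_n\|^2$, and we sum over $n$. ∎

### 7.3 Proof of Lemma 3

**Case I: $\gamma$ is uniform modulo 1.** Then $\pi$ has a density $f\le1$. Fix a normalized $\psi_0$ with autocorrelation $K_0$, and rescale it so that $K(t)=K_0(t/\rho)$. For small $\rho$ and $a\ge1$, only $m\le m_1$ contribute to $B$ and $S$, where $m_1$ depends on the support of $\pi$.

The variables $m+\gamma'-\gamma$ have bounded densities, so $S(a)\to1$ as $\rho\to0$. The function
$$w(t)=\sum_{m=1}^{m_1}\int(m+s)f(s)f(m+s-t)\,ds$$
is continuous, being a sum of convolutions of $L^2$ functions. Therefore
$$B(a)=\frac1a\int w(\rho t/a)K_0'(t)\,dt\longrightarrow\frac{w(0)}a\int K_0'=0.$$
Both limits are uniform on $[1,10]$. Fix $\rho$ such that $|B|<1/100$ and $|S-1|<1/2$ there. Take $\kappa=100$, $q_-=5$ and $q_+=100$. On the three faces of $\mathcal R$ we obtain, respectively,
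$$D_1>-1+5-3>0,\qquad D_2>40-12\sqrt5>0,\qquad D_2<150+20-400<0.$$

**Case II: $\gamma$ is not uniform modulo 1.** There is $k_0\in\{2\pi,4\pi,\dots\}$ with $\varsigma:=|\mathbb Ee^{ik_0\gamma}|^2>0$. Take a smooth nonzero $\chi\ge0$ supported in $(0,1)$, with autocorrelation $K_\chi$. For large $\ell$ put
$$\psi(s)=\sqrt{2/\ell}\,\chi(s/\ell)\cos(ks),\qquad k=k_0-1/\ell.$$
Expanding the product of cosines and integrating the oscillatory term by parts gives, uniformly in $t$,
$$K'(t)=-kK_\chi(t/\ell)\sin(kt)+\mathcal O(1/\ell).$$
Also $K'(t)=0$ for $|t|\ge\ell$. Since $\mathbb E\sin(k_0(\gamma'-\gamma)-m/\ell)=-\varsigma\sin(m/\ell)$, we find
$$B(1)=k_0\varsigma\,\ell^2\int_0^1sK_\chi(s)\sin s\,ds+\mathcal O(\ell).$$
This is positive for large $\ell$. Normalize $\psi$, and take $\kappa=3/B(1)$ and $q_-=0$.

Where $a=1$ we have $q\ge1$, so $D_1\ge1$. The face $q=0$ is empty. Finally, $B$ and $S$ are bounded on $[1,\infty)$, so $D_2\le C(1+\sqrt q)-4q$. A large $q_+$ completes the proof. ∎

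### 7.4 Proof of Theorem 4

***Step I. Constants.*** Put
$$(y^1,y^2,y^3)=(a-1,\ q-q_-,\ q_+-q),\qquad (D^1,D^2,D^3)=(D_1,D_2,-D_2).$$
For $a\ge1/2$, the field is jointly continuous in $(a,q,\pi)$, with the weak topology on laws. By Lemma 3 there is $\vartheta\in(0,1/4)$ such that, on $\mathcal R'=\{q\ge a^2,\ \min_iy^i\ge-2\vartheta\}$,
$$y^i\le2\vartheta\quad\Longrightarrow\quad D^i\ge2\vartheta\tag{1}$$
for all laws in a neighborhood of $\pi$. The set of laws on $[-\Gamma,\Gamma]$ is weakly compact. Hence finitely many choices of $(\psi,\kappa,q_\pm,\vartheta)$ serve all of them, and the constants below depend only on $\Gamma$.

Translate $\psi$ so that its support lies in an interval $(2,t_*)$. For a small mesh $\tau$, let $\psi_j(s)=\sqrt\tau\,\psi(s-j\tau)$, $1\le j\le d$. For all $s$ and $t_*<t\le\tau d$, Riemann sums give
$$\Big|\sum_j\psi_j(s)\psi_j(t)-K(t-s)\Big|+\Big|\sum_j\psi_j(s)\psi_j'(t)-K'(t-s)\Big|\le C_1\tau,\tag{2}$$
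with $C_1$ independent of $\tau$. We fix $\tau$ small first and then take $\mu$ small. The $\mathcal O(\cdot)$ terms may depend on $\tau$, but not on $\mu$, $d$ or $N$.

***Step II. The objective.*** We work in $\mathbb R^{d+1}$ with basis $u_0,\dots,u_d$. Put
$$\eta=\sqrt{\kappa\mu},\qquad r=\mu\|x\|,\qquad\varphi=\mu^{-1}\log\|x\|.$$
Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Define the bounded function $U$ by $U(0)=0$ and $U'(t)=-12\mu^2t\,\theta(\mu^{-1}\log t)/\eta$. Fix $c_1\ge1+\sup_s\sum_j|\psi_j(s)|$, independent of $d$, and set
$$\Phi(x)=r^2\Big(c_1+\sum_j\psi_j(\varphi)\sin\frac{x_{[j]}}r\Big)+U(\|x\|).$$

This function is coercive, and it is quadratic on the unit ball. Only $\mathcal O(1)$ summands are nonzero near any point. The functions $\varphi$, $x_{[j]}/r$ and $\log r$ have gradients $\mathcal O(1/r)$ and Hessians $\mathcal O(1/r^2)$. The Hessian of $U(\|x\|)$ is $\mathcal O(\mu/\eta)$. Hence $\|\nabla^2\Phi\|\le L_0=\mathcal O(1)$.

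We take $F=\eta\Phi/h$. It satisfies (A₂) when $hL\ge L_0\sqrt{\kappa\mu}$, and $v_{n+1}=\beta v_n-\eta\nabla\Phi(z_n)$. Differentiation gives
$$\nabla\Phi=r\sum_j\psi_j(\varphi)\cos\frac{x_{[j]}}r\,u_j+\hat x\Big[r\sum_j\psi_j'(\varphi)\sin\frac{x_{[j]}}r+U'(\|x\|)+\mathcal O\Big(\mu r+\mu\sum_j|\psi_j(\varphi)x_{[j]}|\Big)\Big].\tag{3}$$
In particular $\|\nabla\Phi\|=\mathcal O(r)$. We shall follow the variables
$$r_n=\mu\|x_n\|,\qquad a_n=\frac{\langle\hat x_n,v_n\rangle}{r_n},\qquad q_n=\frac{\|v_n\|^2}{r_n^2}\ge a_n^2,\qquad\varphi_n=\varphi(z_n).$$

***Step III. Starting from rest.*** Take $x_0=e^{-5}u_0$, and let $n_0$ be the first time with $\varphi(x_n)>-5\Gamma$. While the points $z_n$ remain in the unit ball, the motion is radial and
$$a_{n+1}=a_n+\mu(12-a_n^2-a_n)+\mathcal O(\mu^{3/2}).$$
Thus $a_n$ enters $[5/2,7/2]$ within $1/\mu$ steps and remains there. The bound $a_n\le7/2$ keeps $z_n$ in the unit ball for $n<n_0$. Each step increases $\log\|x_n\|$ by $\mu a_{n+1}+\mathcal O(\mu^2)$, so $1/\mu<n_0<4/\mu$. At time $n_0$ we have $q=a^2$, and hence $y^i\ge1$ for all $i$.

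***Step IV. The increments.*** Suppose that $(a_k,q_k)\in\mathcal R'$ for $n_0\le k\le n$. For these $k$ we have $\|v_k\|=\mathcal O(\mu\|x_k\|)$, and therefore
$$\varphi(x_k)-\varphi(x_{k-1})=a_k+\mathcal O(\mu)\ge\tfrac13,\qquad\varphi_k=\varphi(x_k)+\gamma_ka_k+\mathcal O(\mu).\tag{4}$$
A dimension $d=\mathcal O(N)$ then ensures $\varphi_k\le\tau d$ up to time $N$.

Call $j$ *active* at time $n$ if $\varphi_n\in\operatorname{supp}\psi_j$. By (4), such an index was never active before time $n-m_0$, for a constant $m_0$ independent of $\tau$. We enlarge $m_0$ so that the terms $m>m_0$ of $B$ and $S$ vanish for $a\ge1/2$.

By (3), the $j$-th components of $x_k$ and $v_k$ are exactly zero until $j$ first becomes active. During the next $m_0$ steps they are $\mathcal O(\eta r_n)$. Using (3) again, the $j$-th component of $\nabla\Phi(z_k)$ during these steps is $r_n\psi_j(\varphi_k)+\mathcal O(\mu r_n)$. For active $j$ we obtain
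$$v_{n,[j]}=-\eta r_n\sum_{m=1}^{m_0}\psi_j(\varphi_{n-m})+\mathcal O(\eta\mu r_n),$$
$$z_{n,[j]}=-\eta r_n\sum_{m=1}^{m_0}(m+\gamma_n)\psi_j(\varphi_{n-m})+\mathcal O(\eta\mu r_n).$$

Define $P_n=\sum_j\psi_j(\varphi_n)u_j$ and
$$b_n=\sum_{m=1}^{m_0}(m+\gamma_n)\sum_j\psi_j(\varphi_{n-m})\psi_j'(\varphi_n),\qquad s_n=\|P_n\|^2+2\sum_{m=1}^{m_0}\langle P_{n-m},P_n\rangle.$$
When $\varphi_n\ge1$, formula (3) becomes
$$\nabla\Phi(z_n)=r_n\big(P_n-\eta b_n\hat x_n+\mathcal O(\mu)\big).\tag{5}$$
We also have $\langle P_n,\hat x_n\rangle=\mathcal O(\eta\mu)$. Together with the expression for $v_{n,[j]}$, this gives
$$\frac{\langle\hat x_n,v_{n+1}\rangle}{r_n}=a_n+\mu(\kappa b_n-a_n)+\mathcal O(\mu^{3/2}),$$
$$\frac{\|v_{n+1}\|^2}{r_n^2}=q_n+\mu\big(\kappa s_n+2\kappa a_nb_n-2q_n\big)+\mathcal O(\mu^{3/2}).$$
Now $\langle x_{n+1},v_{n+1}\rangle=\langle x_n,v_{n+1}\rangle+\|v_{n+1}\|^2$ and $r_{n+1}^2=r_n^2(1+2\mu a_n+\mathcal O(\mu^2))$. Consequently,
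$$\begin{aligned}a_{n+1}-a_n&=\mu\big(\kappa b_n+q_n-2a_n^2-a_n\big)+\mathcal O(\mu^{3/2}),\\ q_{n+1}-q_n&=\mu\big(\kappa(s_n+2a_nb_n)-2(a_n+1)q_n\big)+\mathcal O(\mu^{3/2}).\end{aligned}\tag{6}$$

For $\varphi_n<1$, the same formulas hold with $\kappa b_n+12\theta(\varphi_n)$ in place of $\kappa b_n$. In either case both increments are $\mathcal O(\mu)$. We may therefore choose $n_1=n_0+\mathcal O(1)$, with $n_1>n_0+m_0$, such that $(a_{n_1},q_{n_1})\in\mathcal R$ and (4) forces $\varphi_n>t_*$ from $n_1$ onwards.

***Step V. Averaging.*** We use the ODE method of stochastic approximation [17] in a direct form. For $n\ge n_1$ and $m\le m_0$, relations (4) and (6) give
$$\varphi_n-\varphi_{n-m}=a_{n-m_0}(m+\gamma_n-\gamma_{n-m})+\mathcal O(\mu).$$
By (2), the variables $b_n$ and $s_n$ are therefore bounded functions of $a_{n-m_0},\gamma_{n-m_0},\dots,\gamma_n$, up to errors $C_2\tau+\mathcal O(\mu)$ with $C_2$ independent of $\tau$. Since the shifts are independent, these functions have conditional means $B(a_{n-m_0})$ and $S(a_{n-m_0})$ given $\mathcal F_{n-m_0}$.

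Until the exit from $\mathcal R'$, we can thus write
$$y^i_{n+1}-y^i_n=\mu\big(D^i(a_n,q_n)+\zeta^i_n+\epsilon^i_n\big).$$
Here $|\epsilon_n^i|\le\vartheta/8$ when $\tau$ and then $\mu$ are small. The variables $\zeta_n^i$ are bounded, $\mathcal F_{n+1}$-measurable, and centered given $\mathcal F_{n-m_0}$. We define them after the exit as well, by clipping $a_{n-m_0}$ to $[1/2,\sqrt{q_++1}]$.

Divide the times from $n_1$ onwards into epochs of $\lceil1/\mu\rceil$ steps. Condition on the past at the start of an epoch, assuming that no exit has occurred and that the state lies in $\mathcal R$. Apart from the first $m_0$ terms, the $\zeta_n^i$ form martingale differences along each residue class modulo $m_0+1$. By Azuma's inequality and a union bound, with probability at least $1-e^{-c_\Gamma/\mu}$,
$$\Big|\mu\sum_{n\in\mathcal I}(\zeta_n^i+\epsilon_n^i)\Big|\le\frac\vartheta2$$
for every $i$ and every subinterval $\mathcal I$ of the epoch preceding the exit.

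On this event, consider a time $l$ steps into the epoch, no later than the exit.

- If $y^i$ has exceeded $2\vartheta$ during the epoch, apply (1) after the last such time. This gives $y^i\ge2\vartheta-\vartheta/2-\mathcal O(\mu)>0$.
- Otherwise, (1) gives $y^i\ge2\vartheta\mu l-\vartheta/2$.

Thus no exit occurs, and the epoch ends in $\mathcal R$.

At most $\mu N$ epochs are needed to reach time $N$. If all of them succeed, (4) and (5) give
$$\|\nabla\Phi(z_n)\|\ge r_n/2\ge\tfrac\mu4\,e^{\mu(n-n_0)/3}\qquad(n_1\le n\le N).$$
Since $n_1\le5/\mu$ and $\Delta$ is bounded independently of $N$, the stated estimate follows. Finally, $e^{1/2}(1-e^{-c_\Gamma/\mu})>1$ for small $\mu$. Hence $\mathbb E\|\nabla F(z_N)\|^2/\Delta\to\infty$, which excludes admissibility. ∎

### 7.5 Proof of Theorem 5

In this proof $C$ depends only on $W$ and $\Lambda$, and $c_0$ is chosen last. Put
$$G_n(t)=\nabla F(x_n+tv_n),\qquad I=[\Lambda,\Lambda+W+2],\qquad J=[\Lambda+2,\Lambda+W].$$

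***Step I. The law of a pair.*** Let $M$ be the distribution function of the uniform law on $[\Lambda,\Lambda+W]$. For even $n$, the variables $\xi_n$ and $1+\xi_{n+1}$ have densities
$$f_0(t)=M(t)-M(t-1),\qquad f_1(t)=f_0(t-1).$$
Both are trapezoids, equal to $1/W$ on $J$, with $|f_i|,|f_i'|\le1/W$. The sorted pair $(T,T')=(\gamma_n,1+\gamma_{n+1})$ has density
$$p(s,t)=f_0(s)f_1(t)+f_1(s)f_0(t)\qquad(s<t).$$

Let $\varrho_s$ be the conditional density of $T'$ given $T=s\in(\Lambda,\Lambda+W+1)$. We have $\int_s^\infty p(s,t)\,dt\ge f_0(s)/(2W)$. For $t>s$, each summand of $p(s,t)$ is at most $f_0(s)/W$, because $f_0$ is nonincreasing beyond $\Lambda+1$. Each summand is also unimodal in $t$. Hence $\varrho_s\le4$, and its total variation, including the jump at $s$, is at most 8.

Define the $\mathcal F_n$-measurable functions $M_n$ by
$$M_n=M,\qquad M_{n+1}(t)=M(t-1)+\varrho_T(t+1)\qquad(n\text{ even}),$$
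and put $M_n^+(t)=M_{n+1}(t-1)$.

For every $n$, the difference $M_n-\mathbb E[M_n^+\mid\mathcal F_n]$ is the conditional density of $\gamma_n$. Indeed, for even $n$ it is $f_0+f_1$ minus the density of $T'$, and for odd $n$ it is $\varrho_T(\cdot+1)$. Integration by parts gives
$$\mathbb E\Big[\int F(x_n+tv_n)\,d(M_n^+-M_n)(t)\,\Big|\,\mathcal F_n\Big]=\mathbb E\big[\langle G_n(\gamma_n),v_n\rangle\mid\mathcal F_n\big].\tag{7}$$

The signed measure $dM_n^+$ has total variation at most 9. Both it and the law of $\gamma_n$ are supported in $I_n$, where $I_n=I$ for even $n$ and $I_n=[\Lambda,\Lambda+W+1]$ for odd $n$. The conditional mean of $|dM_n^+|$ has a bounded density. For even $n$, that density is at most $1/W+p(t,t)+\int|\partial_tp(s,t)|\,ds$, and for odd $n$ it is at most $1/W$. With $Y_n=\int tG_n(t)\,dM_n^+(t)$, it follows that
$$\mathbb E\big[\|G_n(\gamma_n)\|^2+\|Y_n\|^2\mid\mathcal F_n\big]\le C\int_{I_n}\|G_n\|^2.\tag{8}$$

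***Step II. One iteration.*** Consider the energy
$$V_n=\int\big(F(x_n+tv_n)-\inf F\big)\,dM_n(t)+\frac{\|v_n\|^2}{2h}.$$
It is nonnegative for even $n$, and $V_0=\Delta$. Observe that
$$x_{n+1}+(t-1)v_{n+1}=x_n+tv_n-t(\mu v_n+hg_n).$$
We expand $F$ at $x_n+tv_n$. By (A₂), the remainder is at most $CL(\mu^2\|v_n\|^2+h^2\|g_n\|^2)$ in absolute value, so it can be integrated against $dM_n^+$. The kinetic term changes by
$$-\frac{\mu(2-\mu)}{2h}\|v_n\|^2-\beta\langle g_n,v_n\rangle+\frac h2\|g_n\|^2.$$

By (7) and (A₃), the inner products with $v_n$ combine, in conditional expectation, into
$$\mu\langle G_n(\gamma_n)-Y_n,v_n\rangle\le\frac\mu{4h}\|v_n\|^2+\mu h\|G_n(\gamma_n)-Y_n\|^2.$$
Using (8), for small $c_0$ we obtain
$$\mathbb E[V_{n+1}\mid\mathcal F_n]-V_n\le-\frac\mu{2h}\|v_n\|^2-hQ_n(G_n)+Cc_0h\int_{I_n}\|G_n\|^2+h\sigma^2,\tag{9}$$
where
$$Q_n(G)=\mathbb E\Big[\Big\langle G(\gamma_n),\int tG(t)\,dM_n^+(t)\Big\rangle-\tfrac12\|G(\gamma_n)\|^2\,\Big|\,\mathcal F_n\Big].$$
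The argument for (8) shows that this quadratic form has norm at most $C$ on $L^2(I_n;\mathbb R^d)$.

***Step III. The effect of sorting.*** From now on $n$ is even, $G=G_n$, and expectations are conditional on $\mathcal F_n$. Put
$$Q(G)=Q_n(G)+\mathbb EQ_{n+1}(G(\cdot+1)).$$
In $Q$, the weights under the integrals are $t$ and $t-1$, and they differ from $\Lambda$ by at most $W+2$. Replacing them by 1 and omitting the terms $-\frac12\|G\|^2$ gives
$$Q^0(G)=\Big\langle\int(f_0+f_1)G,\ \frac1W\int_{\Lambda+2}^{\Lambda+W+2}G\Big\rangle+2\int f_0f_1\|G\|^2+\iint_{s<t}\partial_tp(s,t)\langle G(s),G(t)\rangle\,ds\,dt.$$
The middle term comes from the jump of $\varrho_T$ at $T$. This is the term created by sorting.

We have $f_0+f_1\le2/W$, $|\partial_tp|\le2/W^2$ and $|I|=W+2$. The Cauchy–Schwarz inequality therefore gives
$$|Q(G)-\Lambda Q^0(G)|\le\Big(\frac{(W+2)(4W+10)}{W^2}+\frac1W\Big)\int_I\|G\|^2\le5\int_I\|G\|^2.\tag{10}$$

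Let $A=\|\int_JG\|$ and $E=\int_{I\setminus J}\|G\|$. We estimate the three terms of $W^2Q^0(G)$.

- The first is at least $2A^2-4AE-2E^2$.
- The second is at least $2\int_J\|G\|^2$.
- The third is at least $-2E(A+E)$. Indeed, only $t\notin J$ contribute. For such $t$, the set $\{s<t\}$ contains all of $J$ or none of it, and $\partial_tp(s,t)$ is constant in $s\in J$.

Since $|I\setminus J|=4$, we have
$$2A^2-6AE-4E^2\ge-\tfrac{17}2E^2\ge-34\int_{I\setminus J}\|G\|^2.$$
Together with (10) and $\Lambda=25W^2$, this yields
$$Q(G)\ge\int_Iu\|G\|^2,\qquad u=45\cdot\mathbf 1_J-857\cdot\mathbf 1_{I\setminus J}.\tag{11}$$
We have weakened 855 to 857 so that $\int u=82=|I|$.

***Step IV. Telescoping the negative part.*** The function $u-\mathbf 1_I$ has integral zero and is constant on the 41 consecutive intervals of length 2 which form $I$. Taking partial sums, we find a bounded step function $\omega$, supported in $[\Lambda,\Lambda+W]$, with
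$$\omega(t-2)-\omega(t)=u(t)-\mathbf 1_I(t).\tag{12}$$
For even $n$ set $\widetilde V_n=V_n+h\int\omega\|G_n\|^2$. Assumptions (A₁) and (A₂) imply $\|\nabla F\|^2\le2L(F-\inf F)$. Hence $0\le\widetilde V_n\le2V_n$ for small $c_0$.

For $i=1,2$ and $t\in I$, the update rule gives
$$\|G_{n+i}(t)-G(t+i)\|\le Z_i:=CL\Big(\mu\|v_n\|+h\sum_{k<i}\|g_{n+k}\|\Big).$$
Write $X=\int_I\|G\|^2$. Applying (8) at time $n$, and then at time $n+1$ together with the bound $Z_1$, we get
$$\mathbb E\big[\|\nabla F(z_n)\|^2+\|\nabla F(z_{n+1})\|^2\big]\le C\big(X+L^2\mu^2\|v_n\|^2+\sigma^2\big).\tag{13}$$
Consequently,
$$\mathbb EZ_2^2\le CL^2\mu^2\|v_n\|^2+Cc_0^2(X+\sigma^2).\tag{14}$$

We add (9) at times $n$ and $n+1$ to the increment of $h\int\omega\|G_n\|^2$. In the resulting quadratic forms we replace $G_{n+i}$ by $G(\cdot+i)$. Since the forms are bounded, this costs at most
$$Ch\,\mathbb E\big(\sqrt XZ_2+Z_2^2\big)\le\frac h4X+Ch\,\mathbb EZ_2^2.$$
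By (11) and (12), the main terms satisfy
$$-hQ(G)+h\int\big(\omega(t-2)-\omega(t)\big)\|G(t)\|^2\,dt\le-hX.$$
Using (14) and $hL^2\mu^2\le c_0^3\mu/h$, and taking $c_0$ small, we arrive at
$$\mathbb E\widetilde V_{n+2}-\widetilde V_n\le-\frac h2X-\frac\mu{4h}\mathbb E\big(\|v_n\|^2+\|v_{n+1}\|^2\big)+Ch\sigma^2.$$
We take total expectations and sum over even $n<N$. Since $\widetilde V_N\ge0$ and $\widetilde V_0\le2\Delta$, the theorem follows from (13). ∎

### 7.6 Proof of Corollary 7

The parameters satisfy $hL\le c_0$ and $\mu\sigma^2\le\varepsilon^2$. Theorem 5 gives
$$\frac1N\sum_{k<N}\mathbb E\|v_k\|^2\le C\Big(\frac{h\Delta}{\mu N}+\frac{h^2\sigma^2}\mu\Big)\le C\mu^2R^2.\tag{15}$$

For $n\ge N/2\ge1/\mu$ we have $1-\beta^n\ge1/2$, and
$$\sum_kp_k\nabla F(z_k)=-\frac{\mu v_n}{h(1-\beta^n)}-\sum_kp_k\delta_k.$$
By (15), the first term has expected norm at most $C\mu^2R/h=C\varepsilon$. The second has second moment at most $2\mu\sigma^2\le2\varepsilon^2$.

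Since the shifts are bounded, $\|z_k-x_n\|^2\le C(n-k+1)\sum_{i=k}^n\|v_i\|^2$. Averaging over $n$ and using (15), we find
$$\mathbb E\sum_kp_k\|z_k-\bar z\|^2\le\mathbb E\sum_kp_k\|z_k-x_n\|^2\le C\mu^2R^2\sum_{l\ge1}\mu\beta^{l-1}(l+1)^2\le CR^2.$$

Finally, if the Hessian is $H$-Lipschitz, Taylor's formula at $\bar z$ gives
$$\Big\|\nabla F(\bar z)-\sum_kp_k\nabla F(z_k)\Big\|\le\frac H2\sum_kp_k\|z_k-\bar z\|^2.$$
Substituting $R=\sqrt{\varepsilon/H}$ here and in the bound on $N$ finishes the proof. ∎
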